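\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Hard-label Black-box Attack with Wrong Labels:\\ The Exact Query Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many hard-label queries are needed to reach a $\delta$-stationary point of the distance to a decision boundary when labels can be wrong. Cheng et al.~\cite{opt} bound the number of iterations by $O(d/\delta^2)$, provided that every distance is computed with error $O(\delta^3/d)$. We allow arbitrary labels within distance $\epsilon$ of the boundary, and $B$ further false labels anywhere. For an $L$-smooth objective with initial gap $\Delta$, put $T=L\Delta/\delta^2$ and $s=\sqrt d\,L\epsilon/\delta^2$. For every $\gamma>0$, and $\epsilon$ up to a small multiple of $\delta^2/L$, we find a $\delta$-stationary point no worse than the initial example with
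\[
O_\gamma\big((dT+B)\,e^{(8+\gamma)s^2}\big)
\]
labels. The constant $8$ is optimal for this task, even against a fixed classifier. We also prove a lower bound $\Omega(dTe^{cs^2})$, so the costs of dimension, accuracy and error multiply.
\end{abstract}

\section{Introduction}

A hard-label attacker sees only the class that a model predicts. Cheng et al.~\cite{opt} turned the search for a nearby adversarial example into the minimization of $g(\theta)$, the distance to the decision boundary in direction $\theta$. They evaluate $g$ by binary search and apply the Randomized Gradient-Free method~\cite{ns}. Their main theorem says that the $O(d/\delta^2)$ iteration bound of that method survives evaluation errors $\epsilon=O(\delta^3/(dL))$.

The attacker does not always control this error. The boundary of a ReLU network or a tree ensemble is at best close to a smooth surface, and a defense may corrupt the outputs near the boundary on purpose~\cite{bd}. Moreover, one false label far from the boundary ruins a binary search.

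In this paper, we determine what such errors cost. Our attack tolerates errors up to order $\delta^2/L$, together with a budget of arbitrary false labels. When $\epsilon$ is at most a small multiple of $\delta^2/(L\sqrt d)$, it uses $O(dL\Delta/\delta^2)$ labels in total, and a constant fraction of them may be chosen by an adversary. For larger errors its cost grows as $e^{(8+o(1))s^2}$, and we show that no attack has a smaller exponent. In the range $\log(dT)\ll\log N\ll d$, the accuracy attainable with $N$ queries is therefore
\[
\delta^2=(1+o(1))\,L\epsilon\sqrt{8d/\log N}.
\]
The attack does not estimate the gradient. It decodes from the labels a short list of directions, one of which is correlated with the gradient, and tests each of them. Our results concern the number of queries; the decoding step is not computationally efficient.

\section{Background and Related work}

We state the problem, review earlier bounds, and explain where the exponent comes from.

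\subsection{Problem Setting}

For a classifier $f$ and an example $x_0$, let $g(\theta)$ be the least $\lambda>0$ for which $x_0+\lambda\theta/\|\theta\|$ is adversarial. The analysis of~\cite{opt} treats $g$ as a function on $\R^d$ with $L$-Lipschitz gradient. We call this the \emph{Euclidean setting}. A nonconstant scale-invariant function cannot be smooth at the origin, so we also consider the \emph{directional setting}. There $g$ is positive, differentiable and scale invariant on $\R^d\setminus\{0\}$, iterates are unit vectors, and the restriction of $g$ to each tangent plane of the unit sphere has $L$-Lipschitz gradient. All our theorems hold in both settings.

A query $(\theta,\lambda)$ returns one bit, with $1$ meaning ``adversarial''. The answer is \emph{honest} if
\begin{equation}\label{eq:honest}
\text{answer }1\ \Rightarrow\ g(\theta)\le\lambda+\epsilon,\qquad
\text{answer }0\ \Rightarrow\ g(\theta)\ge\lambda-\epsilon .
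\end{equation}
Any other answer is a \emph{lie}. The oracle may choose its answers using the whole history, and may lie $B$ times. An $\epsilon$-accurate value of $g(\theta)$ yields an honest answer, so the hypothesis of~\cite{opt} is covered by $B=0$.

The attacker knows $L,\Delta,\delta,\epsilon,B$ and an initial example $(\theta_0,\ell_0)$ with $g(\theta_0)\le\ell_0\le\inf g+\Delta$. The goal is a point $\hat\theta$ with
\begin{equation}\label{eq:goal}
\|\nabla g(\hat\theta)\|\le\delta\qquad\text{and}\qquad g(\hat\theta)\le\ell_0 .
\end{equation}
The second condition excludes useless outputs, such as the direction of largest distortion. Let $N^*$ be the least number of queries with which a randomized algorithm achieves \eqref{eq:goal} with probability at least $9/10$ on every instance. Throughout,
\[
T=\frac{L\Delta}{\delta^2}\ge1,\qquad s=\frac{\sqrt d\,L\epsilon}{\delta^2}.
\]
The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ depend only on $\gamma$.

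\subsection{Previous work on hard-label attack}

The Boundary Attack~\cite{brendel} is a random walk. After~\cite{opt}, Sign-OPT~\cite{signopt} and HopSkipJump~\cite{hsja} estimated search directions by averaging one-bit answers. With exact comparisons of function values, $O(dT)$ queries suffice~\cite{stp}, and a Lipschitz Hessian permits a better dependence on $\delta$~\cite{wang}. These analyses assume correct answers.

\subsection{Previous work on inexact evaluations and lower bounds}

Standard gradient estimators are known to tolerate $\epsilon=O(\delta^2/(dL))$~\cite{berahas}. Shibaev et al.~\cite{shibaev} raise the question of the trade-off between the error and the number of iterations. Jin et al.~\cite{jin} find, up to logarithms, the error that polynomially many queries can tolerate for second-order stationarity. Admissible errors for convex problems are studied in~\cite{sv,rl,pv}. Closest to our Theorem~\ref{thm:sharp} is the converse of Loginov et al.~\cite{loginov} for highly smooth objectives, in which a perturbation is visible only in a random cone with cosine of order $\sqrt{\log N/d}$. We use this cone argument with a new extremal perturbation. Note that locating the admissible error up to a constant factor determines the number of queries only up to a power.

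For exact values, Xia and Yuan~\cite{xia} prove an $\Omega(dT)$ bound when $d\gtrsim T\log T$, building on~\cite{carmon}. Ou et al.~\cite{ou} and Zhou et al.~\cite{zhou} prove first-order lower bounds in fixed dimension. Our Theorem~\ref{thm:product} shares with~\cite{xia} the use of one hidden vector per stage, and with~\cite{ou} the use of nested regions with hidden exits.

\subsection{Difficulty of attacks with wrong labels}

The following calculation is motivation only. Suppose $\|\nabla g(\theta)\|=\delta$, and probe in a random direction at distance $r$. The displacement along the gradient is about $rX/\sqrt d$ with $X$ standard normal, and the slope there may have fallen to $\delta-Lr$. The signal $r(\delta-Lr)X/\sqrt d$ is largest at $r=\delta/(2L)$, where it exceeds $\epsilon$ only if $X>4s$. Thus a fraction of about $e^{-8s^2}$ of the labels is informative.

The attacker does not know which labels these are, and the remaining labels can overwhelm an average. In addition, the nonlinear part of $g$ can fluctuate as much as the linear part at this radius. To reach the exponent $8$ we must overcome both problems with only about $d$ informative labels per step.

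\section{Algorithms}

We first reduce the search for a descent direction to a decoding problem, and then place it in a descent method that can undo its steps.

Given $\gamma\in(0,1)$, we choose in turn a small $\eta$ with $1/\eta$ an integer, a large $t_0$, a large integer $n_0$, and a small $c_\gamma$. We assume $\epsilon\le c_\gamma\delta^2/L$ and set
\begin{gather*}
n=\max(d,n_0),\quad \sigma=\frac1{2\sqrt n},\quad \nu=\frac{L\epsilon}{\sigma\delta^2},\quad t=t_0+\frac{2\nu}{1-6\eta},\quad \rho=\frac{\eta^2}8,\quad \kappa=\frac{\rho^2\delta^2}{4L},\\
k=\big\lceil e^{(1+\eta^2/3)t^2/2}\big\rceil,\qquad M=n\big\lceil e^{(1+2\eta^2/3)t^2/2}\big\rceil .
\end{gather*}
This order of choices lets us assume
\begin{equation}\label{eq:par}
1/\eta\le t\le\eta\sqrt n,\qquad \nu^2\le4s^2+1,\qquad \epsilon\le\kappa/10 .
\end{equation}

\subsection{A Margin-based Re-formulation}

Fix an iterate $\theta$. Let $P:\R^n\to\R^d$ be linear, with $PP^\top$ equal to the identity (Euclidean setting) or to the projection onto $\theta^\perp$ (directional setting). Define
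\[
h(z)=\frac{L}{\sigma\delta^2}\,g\Big(\theta+\frac{\sigma\delta}{L}Pz\Big),\qquad z\in\R^n .
\]
Since $\nabla g(\theta)\perp\theta$ in the directional setting, in both settings
\begin{equation}\label{eq:h}
\|\nabla h(0)\|=\|\nabla g(\theta)\|/\delta,\qquad \|\nabla h(z)-\nabla h(0)\|\le\sigma\|z\| .
\end{equation}
A \emph{probe} $(z,\mu)$ is the query that compares $h(z)$ with $\mu$. Its honest answers satisfy \eqref{eq:honest} with $h,\mu,\nu$ in place of $g,\lambda,\epsilon$.

A unit vector $u$ makes a \emph{mistake} on a probe if $\ip uz\ge t$ and the answer is $1$, or if $\ip uz\le-t$ and the answer is $0$. At a suitable level $\mu$, the gradient direction makes few mistakes. On the other hand, no labeling lets $k$ nearly uncorrelated vectors all make few mistakes. A maximal family of such vectors is therefore a short list containing a descent direction. Maximal uncorrelated families are used similarly in statistical query learning~\cite{blum}. Algorithm~\ref{alg:list} locates the level by the up-and-down rule~\cite{dm} and then builds the list.

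\begin{algorithm}[h]
\caption{\textsc{List}$(\theta,\ell)$}\label{alg:list}
\begin{algorithmic}[1]
\State $\mu_1\gets L\ell/(\sigma\delta^2)$
\For{$j=1,\dots,11n$}
\State Probe $(z'_j,\mu_j)$ with a fresh $z'_j\sim N(0,I_n)$
\State $\mu_{j+1}\gets\mu_j-\eta t$ if the answer is $1$, and $\mu_j+\eta t$ otherwise
\EndFor
\State $\bar\mu\gets$ a median of $\mu_1,\dots,\mu_{11n}$; draw independent $z_1,\dots,z_M\sim N(0,I_n)$
\For{$\mu=\bar\mu+j\eta t$ with integer $|j|\le1/\eta$}
\State Probe $(z_1,\mu),\dots,(z_M,\mu)$
\State $V\gets$ the unit vectors with at most $2n$ mistakes on these $M$ probes
\State Pick vectors of $V$ with pairwise inner products $\le\rho$, until none can be added or $k$ are picked
\EndFor
\State \textbf{return} all picked vectors
\end{algorithmic}
\end{algorithm}

\subsection{Zeroth Order Optimization with Backtracking}

Let $\textsc{Test}(\theta,\lambda)$ be the majority of $2n+1$ repetitions of the query $(\theta,\lambda)$. A burst of lies can still force a bad step. Algorithm~\ref{alg:main} therefore keeps its iterates on a stack and rechecks the top one in every round, as in noisy search with backtracking~\cite{feige}. In the directional setting, pushed points are normalized.

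\begin{algorithm}[h]
\caption{Hard-label attack with wrong labels}\label{alg:main}
\begin{algorithmic}[1]
\State Start a stack with $(\theta_0,\ell_0)$; \ $R\gets\lceil20(\Delta/\kappa+1+6B/n)\rceil$
\For{$R$ rounds}
\State Let $(\theta,\ell)$ be the top entry, and record $\theta$
\If{$\textsc{Test}(\theta,\ell+\kappa/4)=0$}
\State Pop the entry, unless it is the initial one
\ElsIf{$\textsc{Test}(\theta,\ell-\kappa)=1$}
\State Push $(\theta,\ell-\kappa)$
\Else
\State Run $\textsc{Test}(\theta',\ell-\kappa)$ for each $\theta'=\theta-(\rho\delta/L)Pu$ with $u\in\textsc{List}(\theta,\ell)$
\State If some test returns $1$, push $(\theta',\ell-\kappa)$ for one such $\theta'$
\EndIf
\EndFor
\State \textbf{return} the point recorded in a uniformly random round
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

Our main result replaces Theorem 1 of~\cite{opt}.

\begin{theorem}\label{thm:upper}
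Let $\gamma\in(0,1)$ and $\epsilon\le c_\gamma\delta^2/L$. Against any oracle that lies at most $B$ times, Algorithm~\ref{alg:main} achieves \eqref{eq:goal} with probability at least $9/10$, and its number of label queries is at most
\[
C_\gamma\,(dT+B)\,e^{(8+\gamma)s^2}.
\]
\end{theorem}

For the lower bounds in the directional setting we assume $\Delta\le L$. This is the natural range, since $g$ varies by $O(L)$ over the sphere. The first lower bound shows that $8$ cannot be reduced.

\begin{theorem}\label{thm:sharp}
Let $\gamma\in(0,1)$, $d,T\ge C_\gamma$ and $\epsilon\le c_\gamma\delta^2/L$. Then
\[
N^*\ge\tfrac1{12}(B+1)\,e^{(8-\gamma)s^2}.
\]
This holds even if the second condition in \eqref{eq:goal} is relaxed to $g(\hat\theta)\le\ell_0+c_\gamma\delta^2/L$. For $B=0$, the oracle can be taken to be a fixed deterministic classifier.
\end{theorem}

The second shows that an exponential price multiplies the whole noiseless cost. Its oracle uses the history.

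\begin{theorem}\label{thm:product}
Let $T\ge C$, $d\ge C\log T$ and $\epsilon\le\delta^2/L$. Then $N^*\ge c\,dT\,e^{cs^2}$, even for $B=0$. In the Euclidean setting this holds without the second condition in \eqref{eq:goal}.
\end{theorem}

\begin{corollary}
Consider a sequence of problems with $d,T\to\infty$ and $s^2/d\to0$.
\begin{enumerate}
\item If $s^2/\log(dT)\to\infty$, then $N^*=(B+1)\,e^{(8+o(1))s^2}$.
\item If $s\to\infty$, the largest fraction of its queries on which an attack can tolerate lies, whatever its budget, is $e^{-(8+o(1))s^2}$.
\item If $s=O(1)$ and $d\ge C\log T$, then $N^*=\Theta(dT+B)$.
\end{enumerate}
\end{corollary}

Parts 1 and 3 follow by comparing the bounds. For part 2, take $B=\lceil dT\rceil$ in Theorem~\ref{thm:upper}, and read Theorem~\ref{thm:sharp} as a bound on $(B+1)/N^*$. The theorems are proved in the appendix.

\section{Conclusion}

We gave a hard-label attack that tolerates both an uncertain boundary and outright lies, and we identified the exact exponent of its query cost. Three questions remain open. We do not know whether the exponent $8$ can be attained with computation polynomial in the number of queries. We do not determine the best exponent for attacks that may return a point worse than their start. Finally, for $B=0$ and $1\ll s^2\lesssim\log(dT)$, our bounds give $N^*=dTe^{\Theta(s^2)}$ (when $d\ge C\log T$) without the constant in the exponent.

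\begin{thebibliography}{99}
\small
\bibitem{opt} M. Cheng, T. Le, P.-Y. Chen, J. Yi, H. Zhang, C.-J. Hsieh. Query-efficient hard-label black-box attack: an optimization-based approach. arXiv:1807.04457.
\bibitem{ns} Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 2017.
\bibitem{bd} M. Aithal, X. Li. Boundary defense against black-box adversarial attacks. arXiv:2201.13444.
\bibitem{brendel} W. Brendel, J. Rauber, M. Bethge. Decision-based adversarial attacks. arXiv:1712.04248.
\bibitem{signopt} M. Cheng et al. Sign-OPT: a query-efficient hard-label adversarial attack. arXiv:1909.10773.
\bibitem{hsja} J. Chen, M. Jordan, M. Wainwright. HopSkipJumpAttack. arXiv:1904.02144.
\bibitem{stp} E. Bergou, E. Gorbunov, P. Richt\'arik. Stochastic three points method for unconstrained smooth minimization. \emph{SIAM J. Optim.}, 2020.
\bibitem{wang} H. Wang, C. Zhang, X. Tao, Y. Zhang, T. Li. Finding stationary points by comparisons. arXiv:2606.27082.
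\bibitem{berahas} A. Berahas, L. Cao, K. Choromanski, K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. arXiv:1905.01332.
\bibitem{shibaev} I. Shibaev, P. Dvurechensky, A. Gasnikov. Zeroth-order methods for noisy H\"older-gradient functions. arXiv:2006.11857.
\bibitem{jin} C. Jin, L. Liu, R. Ge, M. Jordan. On the local minima of the empirical risk. arXiv:1803.09357.
\bibitem{sv} Y. Singer, J. Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. \emph{NIPS}, 2015.
\bibitem{rl} A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NIPS}, 2016.
\bibitem{pv} D. Pasechnyuk-Vilensky, I. Pavlov, M. Tak\'a\v c, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.
\bibitem{loginov} T. Loginov et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
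\bibitem{xia} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{ou} W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension. arXiv:2612.42959.
\bibitem{zhou} H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\bibitem{blum} A. Blum et al. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{dm} W. Dixon, A. Mood. A method for obtaining and analyzing sensitivity data. \emph{JASA}, 1948.
\bibitem{feige} U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 1994.
\bibitem{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
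\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{ab} M. Anthony, P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge, 1999.
\bibitem{hr} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{dwork} C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. \emph{NIPS}, 2015.
\end{thebibliography}

\section{Appendix}

We use four standard facts.
\begin{itemize}
\item \emph{Concentration}~\cite{lt}. If $F$ is $1$-Lipschitz and $z\sim N(0,I)$, then $\Pr[F(z)>\mathbb EF+x]\le e^{-x^2/2}$ for $x\ge0$.
\item \emph{Slepian's inequality}~\cite{lt}. For centered Gaussian vectors with unit variances, decreasing the covariances makes the maximum stochastically larger.
\item \emph{Caps}~\cite{ball}. If $u\in\R^n$ is a unit vector and $v$ is uniform on the unit sphere, then $\Pr[\ip uv\ge\alpha]\le e^{-n\alpha^2/2}$ for $\alpha\ge0$.
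\item \emph{The VC inequality}~\cite{ab}. For a class of sets with growth function $\Pi$, the probability that some set's frequency in $M$ independent samples differs from its measure by more than $x$ is at most $4\Pi(2M)e^{-Mx^2/8}$. Halfspaces in $\R^n$ have $\Pi(m)\le(em/(n+1))^{n+1}$ for $m>n$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:list}
With probability at least $1-e^{-n}$ over $z_1,\dots,z_M$, the following holds for every assignment of answers. Among any $k$ unit vectors with pairwise inner products at most $\rho$, one makes more than $2n$ mistakes.
\end{lemma}

\begin{proof}
For such vectors $u_1,\dots,u_k$, let
\[
A=\{z:\ \max_i\ip{u_i}z\ge t,\ \min_i\ip{u_i}z\le-t\}.
\]
Compare $(\ip{u_i}z)_i$ with $(\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i)_i$, where the $Z_i$ are independent standard normals. Slepian's inequality gives
\[
\Pr[\max_i\ip{u_i}z\ge t]\ge\Pr[Z_0\ge-2]\Big(1-\exp\Big(-k\Pr\Big[Z_1\ge\tfrac{t+2}{\sqrt{1-\rho}}\Big]\Big)\Big).
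\]
Since $1/(1-\rho)<1+\eta^2/3$, this is at least $3/4$ for large $t_0$. By symmetry, $A$ has Gaussian measure at least $1/2$.

Each $A$ is a fixed Boolean combination of $2k$ halfspaces. The class of these sets thus satisfies
\[
\log\Pi(2M)\le2k(n+1)\log\frac{2eM}{n+1}\le4knt^2 .
\]
Also $M/(kn)\ge\frac12e^{\eta^2t^2/6}$. For large $t_0$, the VC inequality shows that with probability at least $1-e^{-n}$ every such $A$ contains at least $M/4>2nk$ samples. A sample in $A$ is a mistake for some $u_i$, whichever answer it receives.
\end{proof}

\begin{lemma}\label{lem:dir}
Suppose $\|\nabla g(\theta)\|>\delta$ and $|g(\theta)-\ell|\le2\kappa$. There is an event of probability at least $1-3e^{-n}$, determined by the Gaussian vectors of Algorithm~\ref{alg:list}, on which the following holds. If at most $n$ probes are answered with lies, the list contains a vector $u$ with $g(\theta-(\rho\delta/L)Pu)\le g(\theta)-2\kappa$.
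\end{lemma}

\begin{proof}
Write $\nabla h(0)=Gv$ with $\|v\|=1$ and $G>1$. Decompose a Gaussian vector as $z=Xv+y$ with $y\perp v$. Call $z$ \emph{short} if $\|z\|\le(1+2\eta)\sqrt n$; this fails with probability at most $e^{-2\eta^2n}$. Let $\bar y$ be the projection of $y$ onto the ball of that radius, and put
\[
m=\mathbb Eh(\bar y),\qquad \zeta=h(\bar y)-m .
\]
By \eqref{eq:h}, $\zeta$ is a $1$-Lipschitz function of $y$. Hence $\Pr[|\zeta|>x]\le2e^{-x^2/2}$, and $\zeta$ is independent of $X$. For short $z$, integrating \eqref{eq:h} from $y$ to $z$ gives
\begin{equation}\label{eq:dec}
h(z)=m+\zeta+aX\qquad\text{for some }a\text{ with }|a-G|\le\tfrac12+\eta .
\end{equation}

\emph{The level.} Call $z$ \emph{typical} if it is short, $|X|\le\eta t/4$ and $|\zeta|\le\eta t/2$. Then $|h(z)-m|\le\eta Gt$. For large $t_0$ and $n_0$, a sample is atypical with probability at most $2^{-13}$. So at most $n$ of the $z'_j$ are atypical, except with probability $2^{11n}2^{-13n}\le e^{-n}$. Call a step of the first loop \emph{bad} if its sample is atypical or its answer is a lie, and \emph{good} otherwise. There are at most $2n$ bad steps.

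A good step moves $\mu_j$ toward $m$ whenever $|\mu_j-m|>\eta Gt+\nu$. Let
\[
I=\{\mu:|\mu-m|\le\eta Gt+\nu+\eta t\},\qquad \phi_j=\lceil\operatorname{dist}(\mu_j,I)/(\eta t)\rceil .
\]
A good step replaces $\phi_j$ by $\max(\phi_j-1,0)$, and a bad step raises it by at most $1$. We have $|\mu_1-h(0)|\le2\sqrt n$ by hypothesis and $|m-h(0)|\le2\sqrt n$ by \eqref{eq:h}, so $\phi_1\le n$. Hence at most $3n$ good steps and $2n$ bad steps start outside $I$. This is fewer than half of the steps, so $\bar\mu\in I$.

Since $\nu+\eta t\le t$, the interval $[m-\eta Gt,m+\eta Gt]$ meets $[\bar\mu-t,\bar\mu+t]$. Its length exceeds $\eta t$, so it contains a level $\mu$ of the second loop. Fix this level.

\emph{The mistakes of $v$.} If $z$ is short, $|\zeta|\le\eta t$ and $X\ge t$, then by \eqref{eq:dec}
\[
h(z)-\mu\ge(G-\tfrac12-\eta)t-\eta t-\eta Gt\ge(\tfrac12-3\eta)t>\nu .
\]
An honest answer must then be $0$. Symmetrically, it must be $1$ if $X\le-t$. So an honest answer can be a mistake for $v$ only if $z$ is not short, or if both $|X|\ge t$ and $|\zeta|>\eta t$. By independence and \eqref{eq:par}, this has probability
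\[
p\le e^{-2\eta^2n}+4e^{-(1+\eta^2)t^2/2}\le5e^{-(1+\eta^2)t^2/2}.
\]
More than $n$ of the $M$ samples are of this kind with probability at most $(eMp/n)^n\le e^{-n}$, for large $t_0$. Otherwise, counting the lies, $v$ makes at most $2n$ mistakes, so $v\in V$.

\emph{Descent.} On the event of Lemma~\ref{lem:list}, fewer than $k$ vectors are picked at level $\mu$, so they form a maximal family. One of them, $u$, therefore has $\ip uv>\rho$. By smoothness,
\[
g\big(\theta-\tfrac{\rho\delta}LPu\big)\le g(\theta)-\frac{\rho^2\delta^2}{L}+\frac{\rho^2\delta^2}{2L}=g(\theta)-2\kappa .\qedhere
\]
\end{proof}

We now analyze Algorithm~\ref{alg:main}. Regard the Gaussian vectors of a round as drawn at its start. Call a round \emph{spoiled} if it contains more than $n$ lies, or if its top entry satisfies the hypotheses of Lemma~\ref{lem:dir} and the event of that lemma fails. The number $S$ of spoiled rounds satisfies $\mathbb ES\le B/n+3Re^{-n}$. In an unspoiled round, every \textsc{Test} agrees with an honest answer and so obeys \eqref{eq:honest}.

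The initial entry, and every entry $(\theta,\ell)$ pushed in an unspoiled round, has $g(\theta)\le\ell+\epsilon$. As $\epsilon\le\kappa/10$, such an entry passes the first test of every unspoiled round. There are therefore at most $2S$ pops.

After an unspoiled push, the number $j$ of entries above the initial one satisfies $\inf g\le\ell_0-j\kappa+\epsilon$, so $j\le\Delta/\kappa+1$. At the end, then, $j\le\Delta/\kappa+1+S$, and there have been at most $\Delta/\kappa+1+3S$ pushes. In total, at most $\Delta/\kappa+1+6S$ rounds push, pop or are spoiled.

Consider any other round. Its first two tests give $\ell-\kappa-\epsilon\le g(\theta)\le\ell+\kappa/4+\epsilon$. If $\|\nabla g(\theta)\|>\delta$, Lemma~\ref{lem:dir} would supply a candidate with $g(\theta')<\ell-\kappa-\epsilon$, which forces a push. So $\|\nabla g(\theta)\|\le\delta$. Also $g(\theta)\le\ell_0$, since either the entry is the initial one or $\ell\le\ell_0-\kappa$. The output thus fails \eqref{eq:goal} with probability at most
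\[
\frac{\Delta/\kappa+1+6\,\mathbb ES}{R}\le\frac1{20}+18e^{-n}\le\frac1{10}.
\]

A round uses $O_\gamma(M+nk)=O_\gamma(ne^{(1+\eta^2)t^2/2})$ queries. By \eqref{eq:par}, $(1+\eta^2)t^2/2\le(8+\gamma)s^2+C_\gamma$ when $\eta$ is small. Finally, $Rn=O_\gamma(dT+B)$. \qed

\medskip
\noindent\emph{Remark.} For $B=0$ one may stop at the first round without a push. This takes at most $\Delta/\kappa+2$ rounds and fails with probability $O_\gamma(Te^{-d})$. The output always has $g(\hat\theta)\le\ell_0$, and hence $\|\nabla g(\hat\theta)\|^2\le2L\Delta$. Thus $\mathbb E\|\nabla g(\hat\theta)\|^2\le(1+C_\gamma T^2e^{-d})\delta^2$, a mean-square guarantee as in~\cite{opt}.

\subsection{Proof of Theorem~\ref{thm:sharp}}

We begin with two tools for both lower bounds. Hessian bounds for functions with Lipschitz gradient are meant almost everywhere.

Let $\psi(r)=\sin^2(\pi r/2)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. For $r\ge0$,
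\[
\psi(r)\ge\min(r^2,1),\qquad \min(\psi(r),1-\psi(r))\le\psi'(r)\le5r .
\]

\emph{Scaling.} Let $F$ be bounded below with $\|\nabla^2F\|\le\Lambda$, and let $A,a>0$. In the Euclidean setting put $g(\theta)=AF(\theta/a)$. In the directional setting, suppose that $F:\R^{d-1}\to\R$ is constant outside a ball of radius $R_0\le1/a$ about the origin. Write $\theta=(\theta',\theta_d)$ and put
\[
g(\theta)=g_0+AF\big(\theta'/(a\theta_d)\big)\qquad(\theta_d>0).
\]
Extend $g$ by its constant value, and choose $g_0$ so that $g>0$.

Where $\|\theta\|\ge1$ and $\|\theta'\|\le aR_0\theta_d$, the map $\theta\mapsto\theta'/\theta_d$ has derivative of norm at most $1+(aR_0)^2$ and bounded second derivative. On the unit sphere the singular values of its derivative are at least $1$. Since $\|\nabla F\|\le\Lambda R_0$, we get
\begin{equation}\label{eq:scale}
\|\nabla^2g\|\le(1+CaR_0)\frac{\Lambda A}{a^2}\ \text{ for }\|\theta\|\ge1,\qquad \|\nabla g\|\ge\frac Aa\|\nabla F\|\ \text{ for }\|\theta\|=1 .
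\end{equation}

\emph{The perturbation.} Let $n=d$ in the Euclidean setting and $n=d-1$ in the directional setting. For a unit vector $v\in\R^n$ and $x\in\R^n$, write $z=\ip vx$ and $r=\|x-zv\|$, and define
\[
H_v(x)=\frac12\int_{r-z}^{r+z}(1-|u|)_+\,du .
\]
As a function of $(r,z)\in\R^2$ this is even in $r$. Its Hessian has eigenvectors $(1,\pm1)$ with eigenvalues in $[-1,1]$. In particular $|\partial_rH_v|\le r$, which bounds the remaining eigenvalue $\partial_rH_v/r$ of the Hessian in $\R^n$. Thus $\nabla H_v$ is $1$-Lipschitz. Also $|H_v|\le\frac12$, $\|\nabla H_v\|\le1$ and $\nabla H_v(0)=v$.

Let $K_\alpha=\{x:|\ip vx|>\alpha\|x\|\}$ for $\alpha\le\frac14$. Outside $K_\alpha$ we have $r-|z|\ge(1-2\alpha)\|x\|$, so
\begin{equation}\label{eq:quarter}
|H_v(x)|\le\alpha\|x\|\big(1-(1-2\alpha)\|x\|\big)_+\le\frac{\alpha}{4(1-2\alpha)} .
\end{equation}

For a small $\eta$ depending on $\gamma$, put
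\[
F_*(x)=\eta\,\psi(\|x\|),\qquad F_v(x)=F_*(x)+\big(1-\psi(\eta\|x\|-1)\big)H_v(x).
\]
Then $\|\nabla^2F_v\|\le1+C\eta$, and $F_v$ is constant for $\|x\|\ge R_0=2/\eta$. Scale both functions to $g_*$ and $g_v$, using $A/a=\delta/(1-3\eta)$ and $A/a^2=L/(1+C'\eta)$ for a large absolute constant $C'$. Thus $\delta^2/L\le A\le(1+O(\eta))\delta^2/L$. In the directional setting $\delta/L\le T^{-1/2}$, so $aR_0\le\eta$ for $T\ge C_\gamma$. By \eqref{eq:scale}, $g_v$ is $L$-smooth. Start at $x=0$ with $\ell_0=g_v(\theta_0)$, which does not depend on $v$. The gap is at most $A/2\le\Delta$.

\emph{Valid outputs lie in $K_{\eta^3}$.} Take $c_\gamma\le\eta^3/2$. An output $x$ obeying the relaxed condition has $F_v(x)\le\eta^3/2$. If $x\notin K_{\eta^3}$, then \eqref{eq:quarter} gives $\eta\min(\|x\|^2,1)\le\eta^3$, so $\|x\|\le\eta$. Then $\|\nabla F_v(x)\|\ge1-2\eta$, and $\|\nabla g_v\|>\delta$ there.

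\emph{The oracle.} Let $\alpha=4(1-C''\eta)L\epsilon/\delta^2$ for a large absolute constant $C''$. By \eqref{eq:quarter}, $|g_v-g_*|\le\epsilon$ outside $K_\alpha$. The oracle answers according to $g_*$ outside $K_\alpha$ and on the first $B$ queries inside it. It answers the other queries according to $g_v$. It lies at most $B$ times, and for $B=0$ it is a fixed classifier.

Draw $v$ uniformly, and run an algorithm with $N\le\frac1{12}(B+1)e^{(8-\gamma)s^2}$ queries on $g_*$. This run is independent of $v$. Each query lies in $K_\alpha$ with probability at most $2e^{-n\alpha^2/2}\le2e^{-(8-\gamma)s^2}$. By Markov's inequality, more than $B$ queries do so with probability at most $1/6$. The output lies in $K_{\eta^3}$ with probability at most $2e^{-n\eta^6/2}\le1/6$. Outside these two events, the run against our oracle is the same run, and it fails. So for some $v$ the success probability is at most $1/3$. \qed

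\subsection{Proof of Theorem~\ref{thm:product}}

Let $n=d-1$ in the Euclidean setting and $n=d-3$ in the directional setting. We build a function $\Phi(\tau,z)$ on $\R\times\R^n$, and refer to $\tau$ as time. It depends on independent uniform unit vectors $\xi_1,\xi_2,\dots$, called \emph{keys} and numbered in order of use.

\paragraph{Construction.}
Put $w_k=10^7\cdot101^k$ and $J=101^2$. Define
\[
E(\tau,z)=b\,\psi\Big(\frac{\|z-y\|}{w}\Big)+\sum_{\text{blocks in progress}}H\,\psi\Big(\frac{\|z-o\|-r}{w_k}\Big).
\]
The first term is the \emph{channel}, with depth $b$, center $y$ and width $w$, all depending on $\tau$. Each other term is the \emph{wall} of a block, with level $k$, center $o$, height $H(\tau)$ and radius $r(\tau)$.

A \emph{block} of level $k\ge1$ starts with $w=w_k$ and $b\in[w_k^2,2w_k^2]$. It takes the current $y$ as its center $o$, and proceeds as follows.
\begin{enumerate}
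\item \emph{Open.} Create the wall with $r=0$ and $H=b-w_{k-1}^2$, and reset $b$ to $w_{k-1}^2$. This leaves $E$ unchanged. Then change $r$ to $100w_k$ and $w$ to $w_{k-1}$.
\item \emph{Move}, $J+1$ times. Change $y$ to $o+50w_k\xi$, where $\xi$ is a new key. If $k\ge2$, run a block of level $k-1$ after each Move except the last.
\item \emph{Close.} Change $w$ to $w_k$ and $H$ to $0$, adding to $b$ whatever is removed from $H$.
\end{enumerate}
Each Open, Move or Close step takes time $w_k$. A step starting at $\tau_0$ interpolates linearly between the old and new parameters, with weight $\psi((\tau-\tau_0)/w_k)$ on the new ones. In addition, $b$ grows at rate $2$ throughout.

The duration of a block satisfies $D_k=JD_{k-1}+(J+3)w_k$ with $D_0=0$. Hence $D_k\le103w_0J^k\le w_{k-1}^2/2$. A block raises $b$ by $2D_k$ overall, so every sub-block starts with an admissible depth.

By induction, the channel and the walls created by a block of level $k$ have $\psi=1$ at distance more than $101w_k$ from $o$. After its Open step, the channel and the walls of its descendants have $\psi=1$ at distance more than $51w_k$ from $o$, while its own wall vanishes up to distance $100w_k$. Consequently, at any point at most two terms have nonzero $z$-gradient, and if two do, they have the same center.

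Run one block of level $K$ on $[0,D]$, where $D=D_K$, starting with $y=0$ and $b=W^2$, where $W=w_K$. Outside this interval keep $y$ and $w$ fixed. Set $b'=2\psi(\tau+W+1)$ for $\tau\le0$, and $b'=2-2\psi(\tau-D)$ for $\tau\ge D$. With $q(u)=\int_0^u\min(x_+,W)\,dx$, define
\[
\Phi(\tau,z)=-\tau+2\int_{-\infty}^\tau\psi(u-D)\,du+E(\tau,z)+q\big(\|z\|-101W\psi(1+\tau/W)\big).
\]
Then $\Phi(0,0)=0$ and $\Phi\ge-D-1\ge-W^2$. The set $\{\Phi\le W^2\}$ lies in $\{|\tau|\le3W^2,\ \|z\|\le104W\}$.

\begin{lemma}\label{lem:geom}
We have $\|\nabla\Phi\|\le CW$ and $\|\nabla^2\Phi\|\le C$. Moreover, $\|\nabla\Phi\|\ge c$ outside the set $Z=\{\tau\ge D,\ \|z-y(D)\|\le W\}$.
\end{lemma}

\begin{proof}
Consider a step of level $k$, taking $k=K$ outside $[0,D]$. The terms of $E$ that vary in time have widths $\Theta(w_k)$. Their heights are $O(w_k^2)$, with first derivatives $O(w_k)$ and second derivatives $O(1)$. Their centers, radii and widths have first derivatives $O(1)$ and second derivatives $O(1/w_k)$. Using $\psi'(u)\le5u$, each has gradient $O(w_k)$ and Hessian $O(1)$.

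The other walls are static and vary on disjoint shells. They, and the $q$-term, have gradient $O(W)$ and Hessian $O(1)$. Consecutive steps join with continuous gradient because $\psi'(0)=\psi'(1)=0$. This proves the upper bounds.

The $q$-term has the same center as the channel for $\tau\le0$, and vanishes on $\|z\|\le101W$ for $\tau\ge0$. So $\|\nabla_z\Phi\|$ is the sum of the norms of the $z$-gradients of all terms. Let $\psi_0$ and $\psi_1$ be the values of $\psi$ in the channel and in the innermost wall. Since $b\ge cw_k^2$,
\[
\|\nabla_z\Phi\|\ge cw_k\min(\psi_0,1-\psi_0).
\]
The motion of centers, radii and widths contributes $O(\|\nabla_z\Phi\|)$ to $\partial_\tau\Phi$. Thus for $-W\le\tau\le D$,
\[
\partial_\tau\Phi=-1+2\psi_0+|H'|(\psi_0-\psi_1)+O(\|\nabla_z\Phi\|).
\]
The term with $H'$ occurs only during Close, when $|H'|\le Cw_k$ and $0\le\psi_1\le\psi_0$. If $\psi_0\ge\frac12$, then $\partial_\tau\Phi\ge1-C\|\nabla_z\Phi\|$. If $\psi_0\le\frac12$, then $\partial_\tau\Phi\le-1+C\|\nabla_z\Phi\|$.

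For $\tau\le-W$ we have $\|\nabla_z\Phi\|\ge\min(\|z\|,W)\ge c\psi_0$ and $\partial_\tau\Phi\le-1+2\psi_0$. For $\tau\ge D$ outside $Z$ we have $\partial_\tau\Phi=1$. In every case $\|\nabla\Phi\|\ge c$.
\end{proof}

\paragraph{Embedding.}
In the Euclidean setting take $F=\Phi$. In the directional setting we fold the time axis into a ball of radius $O(W)$. Let $\varphi(u)=u$ for $u\le0$ and $\varphi'(u)=(1-u)_+$ for $u\ge0$. With one more real variable $x$, put
\[
F_0(\tau,x,z)=W^2\varphi\big((\Phi(\tau,z)+x^2)/W^2\big).
\]
This function has Hessian $O(1)$ and gradient $O(W)$. It equals $\Phi+x^2$, with the same gradient, wherever it is nonpositive. It is constant off a compact subset of $\Omega=\{|\tau|<4W^2,\ |x|<3W,\ \|z\|<105W\}$.

For $n\ge C\log W$, the cap bound gives fixed unit vectors $e_j\in\R^n$, $|j|\le W$, with $|\ip{e_i}{e_j}|\le0.01$ for $i\ne j$. Let $U=1000W$. For integer $j$ and $u\in[0,1]$, set
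\begin{align*}
\Gamma((j+u)U)&=U\big((1-\psi(u))e_j+\psi(u)e_{j+1}\big),\\
\Psi(\tau,x,z)&=\big((U+x)\cos(2\pi\tau/U),\ (U+x)\sin(2\pi\tau/U),\ z+\Gamma(\tau)\big).
\end{align*}
Two distinct points of $\Omega$ with the same image would have times $(j+u)U$ and $(j'+u)U$ with $j<j'$. Taking the inner product with $e_j$ or $e_{j'+1}$ shows that their values of $\Gamma$ differ by at least $0.48U>210W$, which is impossible. So $\Psi$ is injective on $\Omega$. Its derivative and the inverse of its derivative are $O(1)$, and its second derivative is $O(1/W)$. Hence $F=F_0\circ\Psi^{-1}$, extended by its constant value, has Hessian $O(1)$ and is constant outside radius $R_0=3U$.

Scale $F$ with $A=C_1\delta a$ and $a=C_2\delta/L$, choosing first $C_1$ and then $C_2$ large. Let $K$ be the largest integer with $W^2\le cT$, for a small $c$; then $K\ge1$ because $T\ge C$. Start at the point corresponding to the origin, with $\ell_0=g(\theta_0)$. The gap is at most $AW^2\le\Delta$. In the directional setting $aR_0\le1$, because $\Delta\le L$.

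By \eqref{eq:scale} and Lemma~\ref{lem:geom}, $g$ is $L$-smooth and every valid output corresponds to a point of $Z$. In the Euclidean setting this uses only the gradient condition. Each query can be answered from one value of $\Phi$, and an error of $\epsilon/A$ in that value keeps the answer honest.

\paragraph{Later keys are hidden.}
Call a key \emph{basic} if it belongs to a block of level $1$. The number of basic keys is $J^{K-1}(J+1)$, which lies between $cT$ and $T$. For a basic key $\xi_i$, let $I_i$ be the time interval of its Move. Before $I_i$, the function $\Phi$ depends only on the earlier keys $\xi_{<i}$.

\begin{lemma}\label{lem:hide}
There is a function $\Phi_i$, determined by $\xi_{<i}$, with the following property. Fix $\xi_{<i}$ and a point $(\tau,z)$ with $\tau$ later than $I_i$. Then, with probability at least $1-e^{-n/3}$, we have $\Phi(\tau,z)=\Phi_i(\tau,z)$ and $(\tau,z)\notin Z$.
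\end{lemma}

\begin{proof}
Heights, depths, widths and radii do not depend on the keys. For $\tau<D$, take the smallest block whose time interval contains $I_i$ and $\tau$, and let $k$ be its level. Its center $o$ and the centers of its ancestors are determined by $\xi_{<i}$. Define $\Phi_i$ by replacing $\psi$ with $1$ in the channel and in the walls of its descendants. For $\tau\ge D$, make the same replacement in the channel, and use the outermost block below. There are two cases.

Suppose $\tau$ lies in a sub-block or in Close, or $\tau\ge D$. The most recent Move of the block itself has a key $\xi_j$ with $j\ge i$. The conclusion can fail only if $\|z-o-50w_k\xi_j\|\le w_k$.

Suppose instead that $\tau$ lies in a Move, with key $\xi_j$. Then $j-1\ge i$, and the conclusion can fail only if $\|z-y(\tau)\|\le w_{k-1}$. Here $y(\tau)$ is a convex combination of $o+50w_k\xi_j$ and $o'+50w_{k'}\xi_{j-1}$, where $k'=\max(k-1,1)$ and $o'$ depends only on $\xi_{<j-1}$. One of the two keys has coefficient at least $25w_{k-1}$.

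In both cases, failure forces a specified key of index at least $i$ into a ball of radius $1/25$ determined by the other keys. Such a ball meets the sphere inside a cap $\{\ip u\cdot\ge0.99\}$, which has measure at most $e^{-n/3}$.
\end{proof}

\paragraph{Each basic key is expensive.}
Divide the queries into consecutive groups of $Q$, one for each basic key in order. In the group of $\xi_i$, an \emph{ideal oracle} uses the value $\Phi$ at times before $I_i$ and $\Phi_i$ at times after $I_i$. At times in $I_i$ it acts as follows. Let $\alpha=cL\epsilon/\delta^2\le\frac12$ and $\beta=n\alpha^2/12$.

If $\beta<1$, it uses the exact value, and we take $Q=\lfloor n/6\rfloor$. The group then has at most $2^Q\le e^{n/6}$ possible answer sequences.

If $\beta\ge1$, it uses lazy updates, and we count transcripts, as in~\cite{hr,dwork}. During $I_i$ we have $y(\tau)=y_0+\omega\xi_i$, where $y_0$ and $\omega\in[0,50w_1]$ are determined by $\tau$ and $\xi_{<i}$. Let $u$ be the direction of $z-y_0$ (arbitrary if $z=y_0$). Then $\Phi(\tau,z)=\chi(\ip u{\xi_i})$, where $\chi:\R\to\R$ is $C$-Lipschitz and determined by $(\tau,z)$ and $\xi_{<i}$. Indeed, $\chi$ can be taken constant if $\|z-y_0\|>51w_1$. Otherwise $\|z-y\|^2$ is affine in $\ip u{\xi_i}$ with bounded slope, and $x\mapsto\psi(\sqrt{x_+})$ is Lipschitz.

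The oracle keeps a vector $\hat\xi$, equal to $0$ at the start of the group. It rounds $\ip u{\xi_i-\hat\xi}/\alpha$ toward zero to an integer $j$, adds $j\alpha u$ to $\hat\xi$, and uses the value $\chi(\ip u{\hat\xi})$. The error is at most $C\alpha\le\epsilon/A$. Put $j=0$ for queries at other times.

Each update lowers $\|\xi_i-\hat\xi\|^2$ by at least $j^2\alpha^2$, so the integers of the group satisfy $\sum j^2\le\alpha^{-2}$. Together with $\xi_{<i}$ and the algorithm's random seed, they determine the answers. The number of such integer sequences is at most
\[
e^{\beta/\alpha^2}\Big(\sum_{j\in\mathbb Z}e^{-\beta j^2}\Big)^Q\le\exp\Big(\frac n{12}+\frac{2Q}{e^\beta-1}\Big)\le e^{n/6}
\qquad\text{for }Q=\Big\lfloor\frac{n(e^\beta-1)}{24}\Big\rfloor .
\]
In both cases, $c\,d\,e^{cs^2}\le Q\le ne^{n/48}$.

Now consider an algorithm whose queries fit into these groups, and count its output as an extra point of the last group. Fix its seed and $\xi_{<i}$. This fixes the ideal answers in all groups before that of $\xi_i$. The points of this group therefore come from a fixed list of at most $(Q+1)e^{n/6}$ points. By a union bound over the lists and the groups, the probability that some point violates the conclusion of Lemma~\ref{lem:hide} is at most
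\[
T(Q+1)\,e^{n/6}e^{-n/3}\le\tfrac13,
\]
since $d\ge C\log T$.

The actual oracle follows the ideal one until the first violation, and answers exactly from that query on. All its answers are honest. If there is no violation, the output is outside $Z$ and the algorithm fails. So for some choice of keys its success probability is at most $1/3$. Hence $N^*\ge cT\cdot Q\ge c\,dT\,e^{cs^2}$. \qed

\end{document}
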